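# Beating the Hardest Step: Short Chains of Thought That Teach the Answer Faster Than They Can Be Imitated

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard principle for designing chain-of-thought (CoT) demonstrations is to make every step easy to learn. We show that the best short chains can be forced to violate it. We consider deterministic rationales, worst-case input distributions and unrestricted learners.

For the task of recognizing $d$ secret keys of $\ell$ bits, with $d$ large, a chain that can be imitated from a constant number of demonstrations needs $\Omega(d\ell)$ bits. We construct, in polynomial time, a chain of $O(d\sqrt{\ell\log\ell})$ bits from which $N$ demonstrations give final-answer error at most $1/(N+1)$.

The effect is general. Every task with $n$-bit descriptions and margin $\gamma$ has a chain of $\tilde O(n^{2/3}/\gamma^2)$ bits that gives error $O(\log^2N/N)$, with no dependence on $\gamma$ or $n$. For tasks with constant-size one-sided sketches, $O(\sqrt n)$ bits suffice. These two results are non-constructive. The square root is optimal among learners that use only the rationales and answers of the demonstrations. For arbitrary learners the optimal exponent remains open.

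## 1. Introduction

Intermediate reasoning steps can make a task learnable from far fewer examples. Yang, Li and Wipf (2024; 2025) turn this observation into a design problem. A teacher chooses how to decompose the target function, and a learner fits each step and composes the results. They bound the final error by the error of the hardest step, and recommend making that step as easy as possible.

Their bound gives a sufficient condition for a good chain. Any analysis that adds up step errors in fact proves more than is needed, because it shows that the learner can reproduce the teacher's entire rationale. This suggests a question:

*Does a teacher lose anything by using only chains that the learner can imitate?*

One might expect not. When the input distribution is chosen after the decomposition, an adversary can look for inputs on which the demonstrated rationales mislead. The obvious defence is to describe the target in the rationales, and such a chain is easy to imitate. We find a much shorter defence. The teacher works out which rationales would mislead on the current input, and writes one that outranks all of them in a fixed asymmetric relation. Two inputs can then never mislead each other.

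Our contributions are as follows.

- **Section 3: Determine the limit of chains that can be imitated.** Theorem 3.1 bounds the imitation error from below, for every decomposition and every algorithm. For a key lookup task, the bound is tight up to constants.

- **Section 4: Construct chains that pass this limit.** Theorem 4.1 gives an explicit chain of roughly square-root length from which nine demonstrations suffice. For long keys, every chain of that length needs $\Omega(d)$ demonstrations to imitate. Theorems 4.3 and 4.4 extend the method to all tasks with short randomized sketches, including all large-margin tasks.

- **Section 5: Prove lower bounds for learning the answer.** Theorem 5.1 applies to learners that ignore the demonstration inputs. Together with Theorem 4.3, it gives a tight law $N=\Theta(1+n/k^2)$ for $k$-bit rationales on a class of tasks. Proposition 5.3 gives two limits that hold for all learners.

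Section 7 states what remains open.

## 2. Preliminary

**Tasks.** A task is a finite family $\mathcal F$ of possibly partial functions $f:\mathcal X\to\{\pm1\}$ on a finite set $\mathcal X$. It is *total* if every $f$ is defined everywhere. Its description length is
$$n=\lceil\log(|\mathcal F||\mathcal X|)\rceil .$$
We assume $n\ge2$, and logarithms are binary. The family $\mathcal P$ contains every pair $(f,\mathcal D)$ in which $f\in\mathcal F$ and $\mathcal D$ is a distribution on the domain of $f$.

**Decompositions.** A *$k$-bit decomposition* is a deterministic map that assigns a rationale $z=g(f,x)\in\{0,1\}^k$. It writes $f=f_2\circ f_1$ with $f_1(x)=(x,z)$. A chain with several intermediate results is covered by concatenating them. The learner knows $\mathcal F$ and $g$. It receives $N\ge1$ independent demonstrations $(x,g(f,x),f(x))$ with $x\sim\mathcal D$.

**Two errors.** We use zero-one loss. If the learner predicts $(\hat z,\hat y)$ on a fresh $x\sim\mathcal D$, its errors are
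$$\Delta_{\rm ans}=\max_{(f,\mathcal D)\in\mathcal P}\Pr[\hat y\ne f(x)],\qquad 
\Delta_{\rm chain}=\max_{(f,\mathcal D)\in\mathcal P}\Pr[(\hat z,\hat y)\ne(g(f,x),f(x))].$$
The probabilities include the demonstrations and the learner's coins.

**Stepwise learning.** Algorithm 1 of Yang, Li and Wipf learns one predictor per step and composes them. We allow arbitrary sub-algorithms. Let $\Delta_i$ be the worst-case error of step $i$ when it is given the true preceding results. A wrong chain has a first wrong step, so
$$\Delta_{\rm ans}\le\Delta_{\rm chain}\le\sum_i\Delta_i .\tag{1}$$
The hardest-step principle controls the right side of (1).

**Running example.** In $\mathrm{Lookup}(d,\ell)$, a target is a tuple of keys $\alpha_1,\dots,\alpha_d\in\{0,1\}^\ell$. An input is a pair $x=(j,a)\in[d]\times\{0,1\}^\ell$, and $f(j,a)=+1$ exactly when $a=\alpha_j$. We assume $\ell\ge2$ and $d\le2^\ell$. Without CoT, memorizing the positive examples gives error at most $d/(N+1)$.

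## 3. The Limit of Chains That Can Be Imitated

The first result follows from Natarajan's counting lemma. All proofs are in Appendix A.

**Theorem 3.1.** *For every total task, every $k$-bit decomposition and every learner,*
$$\Delta_{\rm chain}\ge\frac18\min\Big\{1,\frac{v-1}{N}\Big\},\qquad v=\frac{\log|\mathcal F|}{\log|\mathcal X|+2k+2}.$$

For Lookup, $v\ge d\ell/(2\ell+2k+2)$. A simple chain matches this bound. Split the keys into $L$ groups, and let the rationale for $(j,a)$ list the keys in the group of $j$. The learner can fail only on a group it has not seen, so $\Delta_{\rm chain}\le L/(N+1)$.

Hence, with the best $k$-bit decomposition, the number of demonstrations needed for $\Delta_{\rm chain}\le1/10$ is
$$\Theta\big(\min\{d,\ 1+d\ell/k\}\big).\tag{2}$$
A chain that can be imitated thus saves more than a constant factor only when the rationales together are about as long as the target's description. By (1), no argument that adds up step errors can improve on (2).

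## 4. Chains That Beat Their Hardest Step

### 4.1. An Explicit Construction

Call a learner *input-blind* if its hypothesis depends on the demonstrations only through their rationales and answers. The hypothesis still reads the query in full.

Every learner in this section is input-blind. In every decomposition below, $f_2$ is a fixed function that does not depend on the target, so the rationale really does determine the answer.

**Theorem 4.1.** *$\mathrm{Lookup}(d,\ell)$ has a decomposition with $k=O(d\sqrt{\ell\log\ell})$ bits and an input-blind learner with*
$$\Delta_{\rm ans}\le\frac1{N+1}\qquad\text{for every }N.$$
*The decomposition and the learner run in deterministic polynomial time.*

**Our Construction.** Regard keys as polynomials over a finite field. A rationale consists of an evaluation point $s$ and the fingerprints $\alpha_1(s),\dots,\alpha_d(s)$. The second step accepts $(j,a)$ if $a(s)=\alpha_j(s)$.

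For a negative input, only the few roots of $a-\alpha_j$ give a wrong answer. Avoiding these roots is not enough, since each of several inputs could be fooled by the points chosen for the others. We therefore put a directed graph without two-cycles on the evaluation points. The teacher chooses a point $s$ that has an edge to every misleading point.

The learner rejects a query if some demonstrated rationale rejects it. Two inputs that were each fooled by the other's rationale would form a two-cycle. So among any $N+1$ inputs, at most one is fooled by all the rest.

This learner is an instance of stepwise learning. Its first step copies a demonstrated rationale, choosing one that rejects the query if there is one. Its second step is $f_2$. The copied rationale may differ from the teacher's and still lead to the right answer.

**Corollary 4.2.** *There is an absolute constant $C$ such that the following holds for $d\ge12$ and $\ell\ge Cd^2\log d$.*

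1. *Some decomposition of $\mathrm{Lookup}(d,\ell)$ with at most $\ell$ bits has a stepwise learner with $\Delta_{\rm ans}\le1/(N+1)$.*
2. *Every decomposition with at most $\ell$ bits, under every learner, has $\Delta_{\rm chain}\ge\frac18\min\{1,d/(12N)\}$.*

At this length, the step errors show no improvement over omitting CoT, beyond a constant factor. Yet the number of demonstrations needed for answer error $1/10$ falls from $\Theta(d)$ to nine.

### 4.2. General Tasks

A *$c$-bit sketch* for a task consists of a random string $\omega$, an encoding $S_\omega(f)\in\{0,1\}^c$ and a decoder $\mathrm{Dec}_\omega(S_\omega(f),x)$.

- It is *two-sided* if the decoder errs with probability at most $1/3$ wherever $f(x)$ is defined.
- It is *one-sided* if it never errs when $f(x)=+1$, and errs with probability at most $1/2$ when $f(x)=-1$.

For example, Lookup has a one-sided $d$-bit sketch, consisting of a random parity of each key. Sketches are used only to prove that a good decomposition exists. The decomposition itself is deterministic and works for all $(f,\mathcal D)$ at once.

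**Theorem 4.3.** *Suppose a task of description length $n$ has a one-sided $c$-bit sketch, with $c\ge1$. For every integer $1\le L\le n$, it has a decomposition and an input-blind learner with*
$$k=O\big(c(\sqrt{n/L}+\log L)\big),\qquad\Delta_{\rm ans}\le\frac L{N+1}.$$

With two-sided errors, a rejection is no longer conclusive and the learner must take a vote. Excluding two-cycles only keeps the misleading share of a suitably weighted vote at or below one half. We also exclude directed triangles, which lowers that share to $2/5$ at the price of longer rationales.

**Theorem 4.4.** *Suppose a task of description length $n$ has a two-sided $c$-bit sketch, with $c\ge1$. It has a decomposition and an input-blind learner with*
$$k=O\big(c\,n^{2/3}\log^{1/3}n\big),\qquad\Delta_{\rm ans}=O\Big(\frac{\log^2N}{N}\Big)\quad(N\ge2).$$
*Both hidden constants are absolute.*

**Illustrative Example: Linear Predictors on Fixed Features.** A task has *margin $\gamma$* if there are unit vectors $w_f$ and $\phi(x)$ with $f(x)\langle w_f,\phi(x)\rangle\ge\gamma$ wherever $f(x)$ is defined. For a standard Gaussian vector $\omega$,
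$$\Pr\big[\operatorname{sign}\langle\omega,w_f\rangle\cdot\operatorname{sign}\langle\omega,\phi(x)\rangle=f(x)\big]\ge\frac12+\frac\gamma\pi .$$
A majority vote gives the familiar random-hyperplane sketch, with $c=O(\gamma^{-2})$ (Kremer, Nisan and Ron, 1999).

By Theorem 4.4, rationales of $\tilde O(n^{2/3}/\gamma^2)$ bits therefore make every such task learnable to error $1/10$ from an absolute constant number of demonstrations. Lookup has margin $\Omega(1/\sqrt d)$, using one-hot features and a bias. So by (2), the same guarantee for imitation requires $\Omega(n)$ bits once $\gamma$ is a small enough constant.

Theorem 4.4 also covers tasks that are computed by $m$ binary steps, each linear with margin $\gamma$ in features of the input and the earlier steps. Sketch each weight vector to error $1/(3m)$ and take a union bound along the true chain. This gives $c=O(\gamma^{-2}m\log 2m)$.

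## 5. Lower Bounds for Learning the Answer

**Input-Blind Learners.** For the kind of learner used above, the square root cannot be improved.

**Theorem 5.1.** *If a total task has a $k$-bit decomposition and an input-blind learner with $\Delta_{\rm ans}\le1/10$, then*
$$\log|\mathcal F|\le70\,N(k+1)^2 .$$

The bound also holds, with $k+b$ in place of $k$, if the learner sees a fixed $b$-bit digest of each demonstration input.

**Corollary 5.2.** *Consider total tasks that have one-sided $O(1)$-bit sketches and satisfy $\log|\mathcal X|=O(\log|\mathcal F|)$, such as Lookup with fixed $d$. Let $k\ge C\log n$ for a sufficiently large constant $C$. With the best $k$-bit decomposition, input-blind learners need exactly*
$$\Theta(1+n/k^2)$$
*demonstrations to reach $\Delta_{\rm ans}\le1/10$.*

In this regime, until the count reaches a constant, doubling the length of the rationales is worth about as much as quadrupling their number.

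**Arbitrary Learners.** Two features of our results are necessary for every learner. The length must grow with $\ell$, and a small VC dimension cannot replace the sketch. Define $\mathrm{Compare}(d,\ell)$ like Lookup, but with $f(j,a)=+1$ exactly when $a\le\alpha_j$ as integers. Both tasks have VC dimension $d$ and the same description length.

**Proposition 5.3.** *The following hold for every $k$-bit decomposition and every learner.*

1. *If $\ell$ is sufficiently large in terms of $d$ and $k$, then $\mathrm{Lookup}(d,\ell)$ has $\Delta_{\rm ans}\ge\frac18\min\{1,(d-1)/N\}$.*
2. *If $N\le d/2$ and $Nk\le\ell/6$, then $\mathrm{Compare}(d,\ell)$ has $\Delta_{\rm ans}\ge1/8$.*

## 6. Related Work

Yang, Li and Wipf (2024; 2025) introduce the decomposition framework and the hardest-step bound examined here. Wies, Levine and Shashua (2023) and Malach (2024) obtain learnability by breaking a computation into simple supervised steps. Joshi et al. (2025), Hanneke, Mehalel and Moran (2026) and Li (2026) study sample complexity when the trace comes from a given class of next-token generators.

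The closest work is by Altabaa, Montasser and Lafferty (2025). They distinguish chain error from answer error, and obtain faster rates for the latter through a distribution-dependent quantity called CoT information. Our gains hold uniformly over distributions, and Corollary 4.2 compares them with the imitation error of *every* chain of the permitted length. Rationales are also a form of privileged information (Vapnik and Vashist, 2009). We know of no earlier distribution-free construction that passes the bound (2).

The combinatorial tools are borrowed.

- Tournaments in which every small set is dominated are due to Erdős (1963), answering a question of Schütte.
- Lemma A.1(b) is the bounded labeling scheme of Alon et al. (2015), from distributed computing. Part (c) extends it by one level. Dominating digraphs without short cycles were constructed differently by Anbalagan et al. (2015).
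- Lemma A.2 is a union bound in the style of Newman (1991).
- Lemma A.3 is a weighted form of an argument of Caccetta and Häggkvist (1978).
- The proofs of Theorems 4.4 and 5.1 use sample compression (Littlestone and Warmuth, 1986) and sparse majority votes (Moran and Yehudayoff, 2016).
- Proposition 5.3 uses the cube lemma of Shelah (1988) and the augmented indexing argument of Miltersen et al. (1998).

The new step is to let the teacher choose a sketch that dominates the sketches misleading on its own input.

## 7. Limitations and Discussion

We do not determine the optimal length for arbitrary learners. For Lookup with $d$ fixed and large, it is unbounded in $\ell$ and at most $O(\sqrt\ell)$. The lower bound comes from the cube lemma, whose quantitative form is a difficult Ramsey problem (Conlon et al., 2015). For constant-margin tasks and input-blind learners, the optimal exponent lies between $1/2$ and $2/3$. Only Theorem 4.1 comes with efficient algorithms.

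The separation concerns deterministic rationales and worst-case distributions. A teacher who draws fresh coins after the input is fixed can use short random fingerprints instead. Our learners are designed for their chains, and we make no claim that gradient descent or a pretrained model would find them.

Within this setting, easy steps are sufficient for a good chain but not necessary. Under a length budget, insisting on them can forfeit the whole statistical benefit of CoT.

## References

- N. Alon, H. Attiya, S. Dolev, S. Dubois, M. Potop-Butucaru and S. Tixeuil. Practically stabilizing SWMR atomic memory in message-passing systems. *JCSS*, 2015.
- A. Altabaa, O. Montasser and J. Lafferty. CoT information: Improved sample complexity under chain-of-thought supervision. *NeurIPS*, 2025.
- Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta and H. Wu. Large supports are required for well-supported Nash equilibria. *APPROX*, 2015.
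- E. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.*, 1970.
- L. Caccetta and R. Häggkvist. On minimal digraphs with given girth. *Congressus Numerantium*, 1978.
- D. Conlon, J. Fox, C. Lee and B. Sudakov. On the grid Ramsey problem and related questions. *IMRN*, 2015.
- P. Erdős. On a problem in graph theory. *Math. Gazette*, 1963.
- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
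- E. Malach. Auto-regressive next-token predictors are universal learners. *ICML*, 2024.
- P. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- I. Newman. Private vs. common random bits in communication complexity. *IPL*, 1991.
- S. Shelah. Primitive recursive bounds for van der Waerden numbers. *JAMS*, 1988.
- V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 1990.
- V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.
- N. Wies, Y. Levine and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.
- C. Yang, Z. Li and D. Wipf. An in-context learning theoretic analysis of chain-of-thought. *ICML Workshop on In-Context Learning*, 2024.
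- C. Yang, Z. Li and D. Wipf. Chain-of-thought provably enables learning the (otherwise) unlearnable. *ICLR*, 2025.

## A. Proofs

### A.1. Theorem 3.1: Imitation

Let $\mathcal H$ be the class of maps $x\mapsto(g(f,x),f(x))$. It has $|\mathcal F|$ members, and they take at most $K=2^{k+1}$ values.

The Natarajan dimension $v_0$ of $\mathcal H$ is the largest number of inputs for which one can choose two distinct values per input so that $\mathcal H$ realizes every combination. Natarajan's lemma (1989) states that $|\mathcal H|\le(|\mathcal X|K^2)^{v_0}$. Hence $v_0\ge v$.

We may assume $v>1$. Let $u=\min\{N,v_0-1\}$, and take $u+1$ of these inputs. Give $u$ of them mass $1/(2N)$ each, and give the remaining mass to the last. Choose independently and uniformly between the two values at each input, and take a target that realizes the choice.

Each of the $u$ light inputs is absent from the demonstrations with probability $(1-1/(2N))^N\ge1/2$. Its value is then uniform on two possibilities, given everything the learner sees. So the average error is at least
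$$u\cdot\frac1{2N}\cdot\frac12\cdot\frac12=\frac u{8N},$$
and some target attains the average. ∎

### A.2. Dominating Graphs

For a vertex $s$ of a directed graph, let $\mathrm{Out}(s)$ and $\mathrm{In}(s)$ be its out-neighbours and in-neighbours. The graph is *$R$-dominating* if every set of at most $R$ vertices lies in $\mathrm{Out}(s)$ for some $s$. We then say that $s$ dominates the set. Loops count as cycles of length one. Without loops, a vertex never belongs to a set it dominates.

**Lemma A.1.** *For each $R\ge1$ there are $R$-dominating graphs with the following properties.*

*(a) There are no directed cycles of length at most two, and there are $2^{3R+2}$ vertices.*

*(b) There are no directed cycles of length at most two, vertices have $O(R\log 2R)$ bits, and a dominating vertex can be found in polynomial time.*

*(c) There are no directed cycles of length at most three, and vertices have $O(R^2\log 2R)$ bits.*

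*Proof.* (a) Take a uniformly random tournament on $M=2^{3R+2}$ vertices. A fixed $R$-set is undominated with probability
$$(1-2^{-R})^{M-R}\le\exp(-2^{2R+1}).$$
There are at most $2^{R(3R+2)}$ such sets, and $R(3R+2)\le2^{2R+1}$. By the union bound, some tournament dominates them all.

(b) A vertex is a pair $s=(i_s,A_s)$, where $i_s\in[R^2+1]$ and $A_s\subseteq[R^2+1]$ has at most $R$ elements. Put
$$s\to t\iff i_t\in A_s\ \text{ and }\ i_s\notin A_t .$$
The edge $s\to t$ requires $i_t\in A_s$, while $t\to s$ requires $i_t\notin A_s$. This excludes loops and two-cycles. To dominate $T$, set $A_s=\{i_t:t\in T\}$ and choose $i_s$ outside $\bigcup_{t\in T}A_t$, which has at most $R^2$ elements.

(c) Use the ground set $[R^3+R^2+1]$. A vertex is a triple $s=(i_s,A_s,B_s)$, consisting of an element and two subsets with $|A_s|\le R$ and $|B_s|\le R^2$. Put
$$s\to t\iff i_t\in A_s,\quad A_t\subseteq B_s,\quad i_s\notin A_t\cup B_t .$$
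Loops and two-cycles are excluded as in (b). If $s\to t\to u\to s$, then $i_s\in A_u\subseteq B_t$, which contradicts $s\to t$.

To dominate $T$, set $A_s=\{i_t:t\in T\}$ and $B_s=\bigcup_{t\in T}A_t$. Choose $i_s$ outside $\bigcup_{t\in T}(A_t\cup B_t)$, which has at most $R^2+R^3$ elements. ∎

### A.3. Theorem 4.1 and Corollary 4.2: Construction

Let $R=\lceil\sqrt{\ell/\log\ell}\rceil$, and take the graph of Lemma A.1(b), with vertex set $V$. Let $\sigma$ be the larger of $\lceil\ell/R\rceil$ and the bit length of a vertex. Then $\sigma=O(\sqrt{\ell\log\ell})$.

Identify $V$ with a subset of $\mathbb F_{2^\sigma}$ through its binary encoding. Since $R\sigma\ge\ell$, we can identify the $\ell$-bit strings with distinct polynomials of degree less than $R$ over this field.

For $x=(j,a)$, define
$$T(f,x)=\begin{cases}\{t\in V:a(t)=\alpha_j(t)\}&\text{if }a\ne\alpha_j,\\ \varnothing&\text{if }a=\alpha_j.\end{cases}$$
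This set has fewer than $R$ elements. Let $s(x)$ be the vertex dominating it that Lemma A.1(b) provides, taking the least available $i_s$. The rationale is
$$g(f,x)=\big(s,\alpha_1(s),\dots,\alpha_d(s)\big),\qquad s=s(x),$$
and it has $(d+1)\sigma$ bits.

The second step accepts $(j,a)$ if $a(s)$ equals the $j$-th fingerprint. A rationale for $f$ with evaluation point $t$ gives the wrong answer on $x$ exactly when $t\in T(f,x)$. Since $s(x)\notin T(f,x)$, the decomposition computes $f$.

The learner rejects a query exactly when some demonstrated rationale rejects it. Fix $f$ and any inputs $x_0,\dots,x_N$, not necessarily distinct. Call $i$ a *mistake* if the learner errs on $x_i$ when trained on the other $N$ inputs.

If $i$ is a mistake, then $x_i$ is negative and $s(x_{i'})\in T(f,x_i)$ for all $i'\ne i$. Thus $s(x_i)\to s(x_{i'})$ for all $i'\ne i$. Two mistakes would therefore create a loop or a two-cycle, so there is at most one. For independent inputs from $\mathcal D$, symmetry shows that index $0$ is a mistake with probability at most $1/(N+1)$.

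In characteristic two, constructing the field and finding roots take deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). This proves Theorem 4.1.

For Corollary 4.2, the condition $\ell\ge Cd^2\log d$ gives $(d+1)\sigma\le\ell$ when $C$ is large. If $k\le\ell$, then $v\ge d\ell/(4\ell+2)\ge d/6$, so $v-1\ge d/12$. Now apply Theorem 3.1. ∎

### A.4. Theorem 4.3: One-Sided Sketches

The next lemma replaces the bound on the number of roots.

**Lemma A.2.** *Suppose a task has a $c$-bit sketch. Let $|V|\le2^\sigma$ and $\sigma R\ge n$. One can attach a deterministic $O(c\sigma)$-bit encoding and a decoder to each $t\in V$ so that, whenever $f(x)$ is defined, the set*
$$T(f,x)=\{t\in V:\text{the decoder of }t\text{ errs on }(f,x)\}$$
*has at most $R$ elements. If the sketch is one-sided, then $T(f,x)$ is empty for positive $x$.*

*Proof.* First reduce the error to $2^{-2\sigma}$. In the one-sided case, take $2\sigma$ independent copies and accept if all of them accept. In the two-sided case, take the majority of $25\sigma$ copies. Hoeffding's inequality bounds its error by $e^{-25\sigma/18}\le2^{-2\sigma}$.

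Draw the coins independently for each $t\in V$. For a fixed pair $(f,x)$,
$$\Pr\big[|T(f,x)|>R\big]\le\big(|V|\,2^{-2\sigma}\big)^{R+1}\le2^{-\sigma(R+1)}<2^{-n}.$$
There are at most $2^n$ pairs, so some choice of coins works for all of them. ∎

To prove the theorem, let $r=\lceil\sqrt{n/L}\rceil$. Let $V$ be the disjoint union of $L$ copies of the $r$-dominating graph in Lemma A.1(a). Set
$$R=rL,\qquad\sigma=\lceil\log L\rceil+3r+2 .$$
Then $|V|\le2^\sigma$ and $\sigma R\ge r^2L\ge n$, so Lemma A.2 applies.

For each $(f,x)$, some copy contains at most $r$ elements of $T(f,x)$. Let $s(x)$ be a vertex of that copy which dominates those elements. In particular, $s(x)\notin T(f,x)$. The rationale consists of $s(x)$ and the encoding of $f$ attached to $s(x)$, and it has $O(c\sigma)$ bits. The second step runs the corresponding decoder.

The learner again rejects if any demonstrated rationale rejects. Consider $N+1$ inputs, and define mistakes as in Section A.3. If two mistakes had vertices in the same copy, each vertex would have an edge to the other. So there are at most $L$ mistakes, and $\Delta_{\rm ans}\le L/(N+1)$. ∎

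### A.5. Theorem 4.4: Two-Sided Sketches

**Lemma A.3.** *Let $S$ be a nonempty set of vertices in a finite graph with no directed cycles of length at most three. There is a distribution $p$ on $S$ with $p(\mathrm{Out}(s))\le2/5$ for every $s\in S$.*

*Proof.* By the minimax theorem, it suffices to show that every distribution $q$ has a vertex $t$ in its support with $q(\mathrm{In}(t))\le2/5$. We use induction on the size of the support. The case of one vertex is immediate.

Suppose the claim fails for $q$. We have
$$\sum_wq(w)\,q(\mathrm{Out}(w))=\sum_tq(t)\,q(\mathrm{In}(t))>\tfrac25 .$$
So some $w$ in the support has $q(\mathrm{Out}(w))>2/5$. Put $a=q(\mathrm{In}(w))$, which also exceeds $2/5$.

Since $w\notin\mathrm{In}(w)$, the induction hypothesis applies to $q$ conditioned on $\mathrm{In}(w)$. It gives a vertex $u\in\mathrm{In}(w)$ in the support with $q(\mathrm{In}(u)\cap\mathrm{In}(w))\le2a/5$. Therefore
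$$q\big(\mathrm{In}(u)\setminus\mathrm{In}(w)\big)>\tfrac25(1-a).$$

The sets $\mathrm{In}(w)$, $\mathrm{Out}(w)$ and $\mathrm{In}(u)\setminus\mathrm{In}(w)$ are disjoint, because an overlap would give a directed cycle of length at most three. Their total mass exceeds
$$a+\tfrac25+\tfrac25(1-a)=\tfrac45+\tfrac35a>1,$$
a contradiction. ∎

**The decomposition.** Let $R=\lceil(n/\log n)^{1/3}\rceil$, and take the graph of Lemma A.1(c). Let $\sigma$ be the larger of $\lceil n/R\rceil$ and the bit length of a vertex. Then $\sigma=O(n^{2/3}\log^{1/3}n)$.

Apply Lemma A.2, and let $s(x)$ dominate $T(f,x)$. The rationale is $s(x)$ together with its encoding of $f$, and it has $O(c\sigma)$ bits. Its decoder is correct on $x$, since $s(x)\notin T(f,x)$.

**The learner.** Let $s_1,\dots,s_N$ be the demonstrated vertices, and let $m=\lceil50\ln(2N)\rceil$. Call a tuple $I\in[N]^m$ *safe* for a vertex $s$ if fewer than $m/2$ of its entries $i$ satisfy $s\to s_i$.

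Apply Lemma A.3 to $\{s_1,\dots,s_N\}$, and draw $m$ entries independently from the resulting distribution. By Hoeffding's inequality, the tuple is unsafe for a given $s_i$ with probability at most $e^{-m/50}\le1/(2N)$. So some tuple is safe for all of $s_1,\dots,s_N$.

The learner takes the first such tuple and predicts the majority answer of the corresponding rationales. Since $T(f,x)\subseteq\mathrm{Out}(s(x))$, the prediction is correct whenever the tuple is safe for $s(x)$.

**Generalization.** We may assume $N\ge2m$, since otherwise $N$ is bounded and the claim is trivial. Set
$$\varepsilon=\frac{(m+1)\ln N}{N-m}.$$
Fix $I\in[N]^m$ and condition on the demonstrations it indexes. Suppose that $I$ is unsafe for $s(x)$ with probability greater than $\varepsilon$ over $x\sim\mathcal D$. Then it is safe for all the remaining demonstrations with probability at most
$$e^{-\varepsilon(N-m)}=N^{-m-1}.$$
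A union bound over the $N^m$ tuples gives $\Delta_{\rm ans}\le\varepsilon+1/N=O(\log^2N/N)$. ∎

### A.6. Theorem 5.1 and Corollary 5.2: The Quadratic Law

Call a pair $(z,y)$ a *colour*, and let $m=2N$. For a tuple $\mathbf c$ of $m$ colours, run the learner on $N$ entries drawn independently and uniformly from $\mathbf c$. Let $H_{\mathbf c}(x)$ be its more likely answer on $x$, with ties resolved as $+1$. Because the learner is input-blind, $H_{\mathbf c}$ depends only on the multiset $\mathbf c$.

Fix $f$. Give each input $x$ the colour $(g(f,x),f(x))$, and let $\mathcal C_f$ be the set of colours that occur. Say that $\mathbf c$ *covers* a colour if $H_{\mathbf c}$ agrees with $f$ on every input of that colour.

Take any $c_0,\dots,c_m\in\mathcal C_f$. Let $\beta$ be the fraction of indices $i$ for which the other $m$ entries do not cover $c_i$. For each $i$, choose an input $x_i$ of colour $c_i$, taking one that witnesses the failure if there is one. Let $\mathcal D$ be the law of $x_i$ for a uniform index $i$.

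Suppose the query has a failing index. With probability $(1-\frac1{m+1})^N\ge\frac12$, no demonstration has that index. In that case the learner errs with probability at least $1/2$. So $\beta/4\le1/10$, that is, $\beta\le2/5$.

Now draw $c_0,\dots,c_m$ independently from an arbitrary distribution $\pi$ on $\mathcal C_f$. By symmetry, $(c_1,\dots,c_m)$ covers $c_0$ with probability at least $3/5$. Hence some tuple covers a set of colours of $\pi$-mass at least $3/5$. By the minimax theorem, there is a distribution on tuples that covers each colour with probability at least $3/5$.

Draw $J=35(k+1)$ tuples from this distribution. A fixed colour is covered by at most half of them with probability at most
$$e^{-J/50}<2^{-(k+1)}.$$
Since $|\mathcal C_f|\le2^{k+1}$, some choice of $J$ tuples covers every colour by a strict majority.

The target $f$ is then the pointwise majority of the $J$ corresponding functions $H_{\mathbf c}$. It is therefore determined by $Jm(k+1)=70N(k+1)^2$ bits. This proves Theorem 5.1.

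In Corollary 5.2 we have $\log|\mathcal F|=\Theta(n)$, so Theorem 5.1 gives the lower bound. For the upper bound, apply Theorem 4.3 with $L=\lceil C'n/k^2\rceil$ and $N=10L$. If $C'$ and then $C$ are chosen large enough, then $L\le n$ and the rationale has at most $k$ bits. ∎

### A.7. Proposition 5.3: Arbitrary Learners

**Part 1.** Join two points of $[M]^d$ by an edge in direction $j$ if they differ exactly in coordinate $j$. Shelah's cube lemma (1988) states the following. For all $r$ and $d$, and all sufficiently large $M$, every $r$-colouring of these edges has a cube $\prod_j\{a_j,b_j\}$, with $a_j<b_j$, in which all edges of the same direction have the same colour.

Identify the targets with $[2^\ell]^d$. Consider an edge $\{f,f'\}$ in direction $j$, where $f$ and $f'$ have $j$-th keys $a<b$. Give it the colour
$$\big(g(f,(j,a)),\ g(f',(j,a))\big).$$
This uses at most $4^k$ colours, so the lemma applies when $\ell$ is large.

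For a target in the resulting cube, the rationale on $x_j=(j,a_j)$ depends only on whether its $j$-th key is $a_j$ or $b_j$. These two cases have opposite answers. The argument of Section A.1, applied to $x_1,\dots,x_d$, therefore bounds the answer error from below by $\min\{N,d-1\}/(8N)$.

**Part 2.** Choose the keys uniformly, and choose independent uniform positions $t_j\in[\ell]$. Let $a_j$ consist of the first $t_j-1$ bits of $\alpha_j$, followed by a one and then zeros. Then $a_j\le\alpha_j$ exactly when bit $t_j$ of $\alpha_j$ is one. Let $\mathcal D$ be uniform on the inputs $(j,a_j)$.

With probability at least $1-N/d\ge1/2$, the query's index $j$ occurs in no demonstration. Condition on such a choice of indices, and on all keys and positions other than $\alpha_j$ and $t_j$. The demonstrated inputs and answers are now fixed. The rationales form an $Nk$-bit function $Z$ of $\alpha_j$ that does not depend on $t_j$.

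By the chain rule for entropy,
$$\frac1\ell\sum_{t=1}^{\ell}H\big(\alpha_j[t]\ \big|\ \alpha_j[1],\dots,\alpha_j[t-1],Z\big)\ge1-\frac{Nk}\ell\ge\frac56 .$$
The query is a function of $t_j$ and the preceding bits of $\alpha_j$. The binary entropy of $1/4$ is less than $5/6$, so Fano's inequality shows that the conditional error is at least $1/4$. The overall error is thus at least $1/8$, and some pair $(f,\mathcal D)$ attains it. ∎
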